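\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\diag}{{\rm diag}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\begin{frontmatter}

\title{Accurate Bidiagonal Decompositions for All\\ Totally Nonnegative Piecewise Rational Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that a system of polynomials of degree at most $d$ is totally nonnegative on a bounded interval or half-line if and only if its matrix of Bernstein coefficients on an explicit partition is totally nonnegative. The knots are read off the zeros of one Wronskian. For $n$ linearly independent polynomials, $n(d+1-n)$ knots suffice and $n\lfloor(d+1-n)/2\rfloor$ may be necessary. The criterion extends to piecewise rational functions. It gives one algorithm for all totally nonnegative systems of $n$ such functions. After an exact precomputation independent of the nodes, a bidiagonal decomposition of any $n\times n$ collocation matrix with ordered nodes, of any rank, is computed to high relative accuracy componentwise. The cost is $O(n^3(n+d))$ operations plus a binary search for each node, and the error bound does not depend on the coefficients of the system.
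\end{abstract}
\end{frontmatter}

\section{Introduction}

A system of functions $f=(f_1,\ldots,f_n)$ is totally nonnegative (TN) on an interval if its collocation matrices $[f_j(x_i)]$ at increasing nodes have no negative minors. The eigenvalues of such a matrix can be computed to high relative accuracy once an accurate bidiagonal decomposition is available \cite{koev05,koev07,koev19}. These decompositions have mostly been found one basis at a time, from closed formulas for minors; see, for example, \cite{MM07,DP15,CV}.

Delgado, Koev, Marco, Mart\'inez, Pe\~na, Persson and Spasov \cite{source} found the pattern common to many of these formulas and extended them to matrices of arbitrary rank. They also treated products of a Vandermonde-type matrix and a fixed TN matrix. This leaves open which TN systems can be reached in this way, and which admit accurate computations at all.

For example, let $f=(1,\,3+\eta x+x^3)$ on $[-1,1]$, with $0\le\eta\le1$. This system is TN, but its matrix of cubic Bernstein coefficients,
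$$
\begin{bmatrix}1&1&1&1\\ 2-\eta&4-\frac\eta3&2+\frac\eta3&4+\eta\end{bmatrix}^T,
$$
is not. When $\eta=0$, raising the degree does not help either. If we cut the interval at $0$ and list the coefficients on the two halves, we obtain the TN matrix
\begin{equation}\label{ex}
\begin{bmatrix}1&1&1&1&1&1&1&1\\
2-\eta&3-\frac{2\eta}3&3-\frac\eta3&3&3&3+\frac\eta3&3+\frac{2\eta}3&4+\eta\end{bmatrix}^T .
\end{equation}

Our main result is that finitely many cuts always suffice (Theorem \ref{main}). Up to row scaling, {\em every} collocation matrix of a TN piecewise rational system is a block diagonal Bernstein--Vandermonde matrix times one fixed TN matrix. For $n$ independent polynomials of degree at most $d$, the number of cuts is at most $n(d+1-n)$, whatever the coefficients. This is optimal within a factor of two when $d+1-n$ is even (Theorem \ref{lower}).

In turn, one algorithm serves all of these systems (Theorem \ref{accurate}). It uses a table that is prepared once, in exact arithmetic, from the system. Given ordered floating point nodes, it works in fixed precision $\varepsilon$ and returns a singularity-free bidiagonal decomposition in the sense of \cite{source}. Barring underflow and overflow, its zero entries are exact and the others have relative error $O(n^4(n+d)\varepsilon)$. The nodes may coincide, and the functions may be linearly dependent.

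The classical case of Theorem \ref{main} concerns bases of a {\em full} polynomial or spline space. A TN basis of such a space is a TN transform of the Bernstein or B-spline basis \cite{GM88,CP94}; see also Karp's theorem on complete flags of polynomials \cite{karp24}. Carnicer and Pe\~na \cite{CP94} further showed that any space with a TN basis has a B-basis, but this does not provide accurate decompositions for the B-basis itself. The most general formulas we know are the Schur function expansions of D\'iaz, Mainar and Rubio \cite{DMR23,DM26}. They avoid cancellation when the coefficients of the expansion have one sign, which total nonnegativity does not guarantee. Huang and Xue \cite{HX} compute accurately with bidiagonal products of any rank once the factors are given. Our bound on the number of knots rests on a formula of Karp and Purbhoo \cite{KP}, and the algorithm builds on the updates of Koev \cite{koev05,koev07}.

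Section \ref{sec_bd} recalls bidiagonal decompositions and section \ref{sec_sys} defines our class of systems. We prove the main theorem in section \ref{sec_main} and the lower bound in section \ref{sec_knots}. Section \ref{sec_method} describes the method, section \ref{sec_acc} analyzes its accuracy, and section \ref{sec_ex} gives examples.

\section{Bidiagonal decompositions of TN matrices}\label{sec_bd}

We call a matrix TN if its minors are nonnegative, and TP if they are positive. The {\em elementary} matrices are
$$
E_i(a)=I+ae_{i+1}e_i^T,\quad F_i(a)=E_i(a)^T,\quad H_i(a)=I+(a-1)e_ie_i^T,\qquad a\ge0 .
$$
The lower bidiagonal matrix with diagonal $a_i$ and subdiagonal $b_i$ equals $H_1(a_1)E_1(b_1)H_2(a_2)\cdots E_{n-1}(b_{n-1})H_n(a_n)$.

An $n\times n$ TP matrix has a unique {\em ordinary} decomposition
\begin{equation}\label{BD}
L^{(1)}\cdots L^{(n-1)}DU^{(n-1)}\cdots U^{(1)}.
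\end{equation}
Here $D$ is diagonal, $L^{(k)}$ has the form $E_{n-k}E_{n-k+1}\cdots E_{n-1}$, $U^{(k)}$ has the transposed form, and all $n^2$ parameters are positive. Each parameter is a product of at most two minors divided by a product of at most two minors \cite[Prop.~3.1]{koev05}.

Following \cite{source}, a {\em singularity-free bidiagonal decomposition} (SBD) is a product
\begin{equation}\label{SBD}
L_1\cdots L_{n-1}DU_{n-1}\cdots U_1
\end{equation}
of nonnegative matrices with the same patterns, where the bidiagonal factors need not have unit diagonals and any factor may be singular.

We use two further facts. The first is Theorem 4.1 of \cite{source} for ordinary Vandermonde matrices, with rows and columns reversed. For $y_1\ge\cdots\ge y_k$, the upper triangular matrix
\begin{equation}\label{newton}
N=\Big[\prod_{s=j+1}^k(y_i-y_s)\Big]_{i,j=1}^k
\end{equation}
is a product of $k-1$ bidiagonal matrices whose entries are $0$, $1$ and differences $y_i-y_j$ with $i<j$.

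The second is Whitney's reduction theorem \cite{whitney}, transposed and reversed. Suppose the last row of a TN matrix begins with $j-1$ zeros followed by positive entries $a,b$. Then subtracting $a/b$ times column $j+1$ from column $j$ leaves the matrix TN.

\section{Piecewise rational systems}\label{sec_sys}

A {\em partition} of an interval $\Omega$ divides it into finitely many {\em cells}, each of which is a point or an open interval other than $\mathbb R$. The point cells in the interior of $\Omega$ are the {\em knots}.

\begin{definition}
A row vector $f=(f_1,\ldots,f_n)$ of real functions on $\Omega$ is {\em piecewise rational of degree at most $d$} if, on each open cell of some partition, $f=p/w$, where $p_1,\ldots,p_n,w$ are real polynomials of degree at most $d$ and $w>0$ on the cell. On point cells we put $p=f$ and $w=1$.
\end{definition}

No continuity is required. Clearly $f$ is TN if and only if $p$ is.

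For an open interval $K=(\alpha,\beta)\neq\mathbb R$, let $\ell(x)=x-\alpha$ and $\rho(x)=\beta-x$, except that $\ell=1$ if $\alpha=-\infty$ and $\rho=1$ if $\beta=\infty$. The ratio $u=\ell/\rho$ increases from $0$ to $\infty$ on $K$. If $p$ is polynomial on $K$, write
\begin{equation}\label{coef}
p(x)=\sum_{i=0}^d\ell(x)^i\rho(x)^{d-i}c_i ,
\end{equation}
and let $C(K)$ be the matrix with rows $c_0,\ldots,c_d$. For bounded $K$ these are positive multiples of the Bernstein coefficients. For a point cell $\{t\}$, let $C(\{t\})$ be the single row $p(t)$. The {\em coefficient matrix} $C$ of the partition is obtained by stacking these blocks in the order of the cells.

\begin{lemma}\label{subdiv}
Let $p$ be polynomial on an open interval $K'\ne\mathbb R$, and let $K\subseteq K'$ be a bounded open interval. Then $C(K)=\Sigma\, C(K')$ with $\Sigma$ TN. If the closure of $K$ lies in $K'$, then $\Sigma$ is TP.
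\end{lemma}

\begin{proof}
Move the left endpoint inward. In terms of the new $\ell,\rho$, the old $\ell$ is $a\ell+b\rho$ with $a,b>0$, so the coefficients are multiplied by $U=[\binom ji a^ib^{j-i}]$. Moving the right endpoint inward likewise multiplies them by $L=[\binom{d-j}{i-j}b^{i-j}a^{d-i}]$, with other $a,b>0$.

Up to positive row and column scalings, both $L$ and $U^T$ are the Pascal matrix $[\binom ij]$. That matrix is TN, and its minors in initial columns are positive multiples of Vandermonde determinants. By the Cauchy--Binet formula, $LU$ is TP.
\end{proof}

Let $V$ be the span of the polynomials $p_1,\ldots,p_n$ on a given open cell. Let $r=\dim V$ and let $W$ be the Wronskian of a basis of $V$, with $W=1$ if $r=0$. It is a nonzero polynomial of degree at most $r(d+1-r)$. Let $\zeta_1,\ldots,\zeta_h$ be its zeros in the open upper half-plane, with multiplicity, and put
$$
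\Phi(x)=\sum_{j=1}^h\arg(\zeta_j-x),\qquad 0<\arg(\zeta_j-x)<\pi .
$$
Then $\Phi(\beta)-\Phi(\alpha)$ is the total angle under which $(\alpha,\beta)$ is seen from these zeros. At infinite endpoints we take limits.

\begin{definition}
The cell $(\alpha,\beta)$ is {\em admissible} if it contains no zero of $W$ and $\Phi(\beta)-\Phi(\alpha)\le\pi/2$. A partition is admissible if all its open cells are.
\end{definition}

If $h>0$, then $\Phi$ increases from $0$ to $h\pi$ along the real line. It is a multiple of $\pi/2$ at exactly $2h-1$ points, the real zeros of ${\rm Im}\prod_j(\zeta_j-x)^2$. Cutting at these points and at the real zeros of $W$ divides any open cell into admissible ones, with at most $\deg W$ new knots.

\section{TN systems have TN coefficient matrices}\label{sec_main}

\begin{theorem}\label{main}
A piecewise rational system is TN on $\Omega$ if and only if its coefficient matrix on an admissible partition is TN.

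In particular, let $V$ be an $r$-dimensional space of real polynomials of degree at most $d$, and let $\Omega\ne\mathbb R$. There is a partition with at most $r(d+1-r)$ knots on which every system spanning $V$ and TN on $\Omega$ has a TN coefficient matrix.
\end{theorem}

The proof has two steps. We first control the signs of the largest minors within one cell. We then pass to all minors, including those that involve several cells.

For the first step we use \cite[Thm.~1.3(v)]{KP}, which reads as follows. Let $\widetilde V\subset\mathbb C[u]$ be a finite-dimensional space whose Wronskian is a constant multiple of $\prod_{i=1}^\omega(u+z_i)$. Index the maximal minors of its coefficient matrix in the basis $u^j/j!$ by integer partitions $\lambda$. Up to a common nonzero factor, they are the eigenvalues of the operators
\begin{equation}\label{KPf}
B_\lambda=\sum_{\substack{X\subseteq\{1,\ldots,\omega\}\\|X|=|\lambda|}}\Pi_X^\lambda\prod_{i\notin X}z_i,
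\qquad \Pi_X^\lambda=\sum_{\sigma\in\mathfrak S_X}\chi^\lambda(\sigma)\sigma ,
\end{equation}
at a common eigenvector in a unitary representation of the symmetric group $\mathfrak S_\omega$. Here $\chi^\lambda$ is the irreducible character. Thus each $\Pi_X^\lambda$ is a positive multiple of an orthogonal projection, and $B_\emptyset=z_1\cdots z_\omega I$.

Karp and Purbhoo deduce from \eqref{KPf} the case of the next lemma in which $W$ has only real zeros. Eremenko and Zhang \cite{EZ} use \eqref{KPf} with complex zeros to obtain size estimates, and Karp \cite{karp25} studies the opposite implication, from nonnegative minors to a zero-free sector.

\begin{lemma}\label{angle}
Let $[\alpha,\beta]$ be a compact subinterval of an admissible cell, and let $G$ be the coefficient matrix on $(\alpha,\beta)$ of a real basis of $V$. Then no two $r\times r$ minors of $G$ have opposite signs.
\end{lemma}

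\begin{proof}
Put $x(u)=(\alpha+\beta u)/(1+u)$ and $\widetilde V=\{(1+u)^dg(x(u)):g\in V\}$. By \eqref{coef}, the columns of $G$ are the monomial coefficients of a basis of $\widetilde V$. By the chain rule, the Wronskian of $\widetilde V$ is a constant multiple of $(1+u)^{r(d+1-r)}W(x(u))$. Hence each $z_i$ is either $1$ or $(\zeta-\alpha)/(\zeta-\beta)$ for a zero $\zeta$ of $W$.

Real zeros lie outside $[\alpha,\beta]$ and give $z_i>0$. The other $z_i$ come in conjugate pairs, and their positive arguments add up to $\Phi(\beta)-\Phi(\alpha)\le\pi/2$. Every product $\prod_{i\notin X}z_i$ therefore has nonnegative real part.

Let $v$ be a unit common eigenvector as above, and put $\Delta_\lambda=v^*B_\lambda v$. Since $v^*\Pi_X^\lambda v\ge0$, we have ${\rm Re}\,\Delta_\lambda\ge0$. Also $\Delta_\emptyset=\prod z_i>0$, and $\Delta_\lambda/\Delta_\emptyset$ is real because $G$ is real. Thus all $\Delta_\lambda\ge0$. The factors $j!$ do not affect signs.
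\end{proof}

We write $[P;Q]$ for $P$ stacked above $Q$.

\begin{lemma}\label{replace}
Let $K$ be an admissible cell and let $P,Q$ be matrices with $n$ columns, possibly with no rows. If $[P;p(x_1);\ldots;p(x_s);Q]$ is TN for all $s\ge0$ and all $x_1<\cdots<x_s$ in $K$, then $[P;C(K);Q]$ is TN.
\end{lemma}

\begin{proof}
As a compact interval $[\alpha,\beta]\subset K$ grows to $K$, its coefficient matrix tends to $C(K)$, after a positive row scaling if $K$ is unbounded. It therefore suffices to treat compact subintervals.

A {\em frame} of order $s$ consists of a set $P'$ of rows of $P$, a set $Q'$ of rows of $Q$, and a set $J$ of $|P'|+|Q'|+s$ columns. It defines an alternating form on row vectors,
$$
\varphi(v_1,\ldots,v_s)=\det\,[P';v_1;\ldots;v_s;Q']_J .
$$
For $S=\{i_1<\cdots<i_s\}\subseteq\{0,\ldots,d\}$ put $\varphi(S)=\varphi(c_{i_1},\ldots,c_{i_s})$, where the $c_i$ are the coefficients on $(\alpha,\beta)$. We must show that $\varphi(S)\ge0$. This holds by hypothesis for $s=0$. It is trivial for $s>r$, since the $c_i$ span a space of dimension $r$. For $1\le s\le r$ we use descending induction on $s$, for all frames and all compact subintervals at once.

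By \eqref{coef} and the hypothesis,
\begin{equation}\label{CB}
\sum_{|S|=s}\varphi(S)\det[u_a^{\,i}]_{1\le a\le s,\ i\in S}\ \ge0
\qquad\mbox{whenever }0<u_1<\cdots<u_s .
\end{equation}
The generalized Vandermonde determinants in this sum are positive.

{\em Step 1: $s=r$.} The matrix with rows $c_i$ is $GY$, with $G$ as in Lemma \ref{angle} and $Y$ of size $r\times n$. So $\varphi(S)$ is a fixed multiple of the minor of $G$ in rows $S$. No two of these values have opposite signs, and \eqref{CB} makes them nonnegative.

{\em Step 2: $s<r$ and the complement of $S$ is an interval.} Then $S$ consists of the $k$ smallest and the $s-k$ largest indices, for some $k$. In \eqref{CB} take $u_a=a/\tau$ for $a\le k$ and $u_a=a\tau$ for $a>k$, and let $\tau\to\infty$. By Laplace expansion, the determinant belonging to a set $S'$ is asymptotic to a positive multiple of $\tau^{\nu(S')}$. Here $\nu(S')$ is the sum of the $s-k$ largest elements of $S'$ minus the sum of its $k$ smallest. The exponent is largest only at $S'=S$. Hence $\varphi(S)\ge0$.

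{\em Step 3: a positive frame of order $s+1$.} We may assume that $\varphi(S_0)\ne0$ for some $S_0$. Call the rows in $P'$ and $Q'$, and the vectors $e_j^T$ with $j\notin J$, the {\em constraints} of the frame. There are $n-s$ of them. Up to a fixed sign, $\varphi(v_1,\ldots,v_s)$ is the determinant of the constraints together with $v_1,\ldots,v_s$. Thus the constraints and the $c_i$, $i\in S_0$, form a basis.

Since $s<r$, some $c_{i_0}$ is not in the span of the $c_i$, $i\in S_0$. Its expansion in this basis involves a constraint. Drop that constraint, that is, remove a row from $P'$ or $Q'$, or add a column to $J$. We get a frame $\psi$ of order $s+1$ with $\psi(S_0\cup\{i_0\})\ne0$.

Choose a compact subinterval of $K$ that contains $[\alpha,\beta]$ in its interior. On it, the values of $\psi$ are nonnegative by induction. They are not all zero, because the values on $[\alpha,\beta]$ are linear combinations of them. By Lemma \ref{subdiv} and the Cauchy--Binet formula, all coefficients of these combinations are positive. Hence on $[\alpha,\beta]$,
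\begin{equation}\label{psi}
\psi(S')>0\qquad\mbox{for every $S'$ with }|S'|=s+1 .
\end{equation}

{\em Step 4: the remaining sets $S$.} Let the columns of $Z$ be a basis of the common kernel of the constraints of $\varphi$. Extend it to a basis $[Z,z]$ of the corresponding kernel for $\psi$. Up to two nonzero constants, the values of $\varphi$ and $\psi$ are the maximal minors of the matrices with rows $c_iZ$ and $c_i[Z,z]$. They therefore satisfy the three-term relation for flag minors (see \cite{BFZ}):
\begin{equation}\label{three}
\varphi(Tj)\,\psi(Tik)=\varphi(Ti)\,\psi(Tjk)+\varphi(Tk)\,\psi(Tij).
\end{equation}
Here $|T|=s-1$, the indices $i<j<k$ lie outside $T$, and juxtaposition denotes union.

Suppose the complement of $S$ is not an interval. Let $i$ and $k$ be its smallest and largest elements, choose $j\in S$ between them, and put $T=S\setminus\{j\}$. By \eqref{psi} and \eqref{three}, $\varphi(S)$ is a positive combination of $\varphi(Ti)$ and $\varphi(Tk)$. The complements of $Ti$ and $Tk$ have smaller diameter than that of $S$. Induction on this diameter, starting from Step 2, gives $\varphi(S)\ge0$.
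\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By \eqref{coef}, every collocation matrix of $p$ is $BC$ with $B$ block diagonal. Each block is a column of ones or a row-scaled Vandermonde matrix in increasing positive values of $u$, and may have no rows. Thus $B$ is TN, and $p$ is TN if $C$ is.

Conversely, let $p$ be TN. Form the array with one row $p(x)$ for each $x\in\Omega$, in the natural order. All its finite submatrices are TN. By Lemma \ref{replace}, this remains true when the rows of an open cell $K$ are replaced by $C(K)$. Doing this for each open cell in turn produces $C$.

The second statement follows from the construction at the end of section \ref{sec_sys}, which depends only on $V$.
\end{proof}

\section{The number of knots}\label{sec_knots}

Real zeros of $W$ in the interior of $\Omega$ must be knots, however large we take $d$. Indeed, suppose $C(K)$ is TN and choose $r$ independent columns. In the variable $u$, their Wronskian is a sum of monomials whose coefficients are positive multiples of the $r\times r$ minors. It has no positive zero, so $W$ has no zero in $K$.

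Non-real zeros can also force knots, in nearly the number allowed by Theorem \ref{main}.

\begin{theorem}\label{lower}
For $1\le n\le d+1$ there is a TN system of $n$ linearly independent polynomials of degree at most $d$ on $[1,\infty)$ for which every partition with a TN coefficient matrix (in degree $d$) has at least $n\lfloor(d+1-n)/2\rfloor$ knots.
\end{theorem}

\begin{proof}
Call a bounded open interval {\em bad} if its coefficient matrix has two $n\times n$ minors of opposite signs. Badness persists under small changes of the polynomials. By Lemma \ref{subdiv}, a partition with a TN coefficient matrix has a knot in every bad subinterval of $[1,\infty)$.

Call a system {\em regular} if the $f_j$ are monic of degrees $d_1<\cdots<d_n\le d$ and, for every set $J$ of consecutive indices, the Wronskian $W_J$ of $(f_j)_{j\in J}$ is positive on $[1,\infty)$. The Wronskian test for Chebyshev systems then makes all collocation minors with consecutive columns positive, and Fekete's criterion shows that the system is TN \cite[Ch.~2]{karlin}.

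Take a regular system and an index $j$ with $d_j+2<d_{j+1}$, where $d_{n+1}=d+1$. We raise $d_j$ by two and create a new bad interval. Replace $f_j$ by
$$
g=f_j+x^{d_j}(-\eta x+b\eta^2x^2),\qquad b,\eta>0 .
$$
For $J\ni j$, this multiplies $W_J$ by $1-\eta x\,\phi_1(x)+b(\eta x)^2\phi_2(x)$. Here $x^s\phi_s(x)W_J(x)$ is the Wronskian with $f_j$ replaced by $x^{d_j+s}$. Comparing leading coefficients gives
$$
\phi_s(\infty)=\prod_{i\in J\setminus\{j\}}\frac{d_j+s-d_i}{d_j-d_i}>0,\qquad s=1,2 .
$$
Fix $b$ so that $4b\phi_2(\infty)>\phi_1(\infty)^2$ for all these $J$. The same inequality holds for $x\ge x_0$, for some $x_0$, so the multiplier is positive there for every $\eta$. On $[1,x_0]$ it is positive for small $\eta$. Thus the new system is regular once $g$ is made monic.

As $\eta\to0$,
$$
\eta^{d_i}f_i(x/\eta)\to x^{d_i}\quad(i\ne j),\qquad \eta^{d_j}g(x/\eta)\to x^{d_j}(1-x+bx^2).
$$
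The coefficient matrix of the limit system on $(0,\infty)$ has $n\times n$ minors $1$ and $-1$. So $(1/R,R)$ is bad for it when $R$ is large. Fix such an $R$. For small $\eta$, the interval $(1/(R\eta),R/\eta)$ is then bad for the new system. The previously constructed bad intervals remain bad and lie to its left.

Start from $(1,x,\ldots,x^{n-1})$. Apply this step $\lfloor(d+1-n)/2\rfloor$ times to $f_n$, then equally often to $f_{n-1}$, and so on. We obtain the required number of disjoint bad intervals.
\end{proof}

\section{Our method}\label{sec_method}

Let $f$ be TN and piecewise rational. Fix an admissible partition, and let $C$ be its $M\times n$ coefficient matrix, which is TN by Theorem \ref{main}. We build the collocation matrix by a {\em program}. This is a sequence of instructions of the forms
\begin{equation}\label{instr}
X\leftarrow GX,\qquad X\leftarrow XG,\qquad X\leftarrow X+\gamma e_ne_n^T,
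\end{equation}
with $G$ elementary and $\gamma\ge0$, applied to the $n\times n$ matrix $X=0$ or $X=I$. In section \ref{sec_acc} we convert any program into an SBD.

\subsection{The precomputation}

\begin{lemma}\label{rows}
There are numbers $\gamma_\kappa\ge0$ and matrices $R_\kappa$, each a product of at most $2n$ elementary matrices, such that row $\kappa$ of $C$ is $\gamma_\kappa e_n^TR_\kappa R_{\kappa+1}\cdots R_M$ for $1\le\kappa\le M$.
\end{lemma}

\begin{proof}
We clear the entries $1,\ldots,n-1$ of the last row in order, keeping the matrix TN. Suppose the first $j-1$ are zero and the next two are $a,b$. If $a=0$, there is nothing to do. If $a,b>0$, Whitney's reduction clears $a$ and splits off $E_j(a/b)$ on the right. If $a>0=b$, the $2\times2$ minors force column $j+1$ to vanish. Exchanging columns $j$ and $j+1$ then preserves total nonnegativity and splits off $E_j(1)H_{j+1}(0)$.

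We arrive at $C=[C';\gamma_Me_n^T]R_M$ with $C'$ TN, and repeat with $C'$.
\end{proof}

The {\em table} of $f$ contains:
\begin{enumerate}
\item the point cells, the finite endpoints and the lengths of the bounded cells;
\item the real linear and quadratic factors of each denominator $w$, and its leading coefficient;
\item the numbers $\gamma_\kappa$ and the parameters of the matrices $R_\kappa$;
\item for each run of consecutive cells, an SBD of the product of the $R_\kappa$ belonging to it.
\end{enumerate}
The last item is obtained from Proposition \ref{prog} below, in exact arithmetic. Apart from finding zeros of polynomials, the table requires a number of field operations and sign tests polynomial in $n$ and $M$. It is effectively computable if the data defining $f$ are algebraic numbers.

\subsection{The computation for given nodes}

Let $x_1\le\cdots\le x_n$ be nodes in $\Omega$ and let $A=[f_j(x_i)]$. Consider a cell that contains $k\ge1$ nodes $\xi_1\le\cdots\le\xi_k$ and owns the rows $\kappa,\ldots,\kappa+d$ of $C$. For a point cell, read $d=0$ and $\ell=\rho=1$.

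Put $y_a=\rho(\xi_a)/\ell(\xi_a)$, so that $y_1\ge\cdots\ge y_k>0$. Let $N$ be as in \eqref{newton}, and let $T$ be upper bidiagonal with diagonal $y_1,\ldots,y_k$ and ones above it. Writing $y_i=(y_i-y_j)+y_j$ in column $j$ shows that $\diag(y_a)N=NT$. The last column of $N$ consists of ones, so
\begin{equation}\label{power}
NT^se_k=(y_1^s,\ldots,y_k^s)^T,\qquad s\ge0 .
\end{equation}

Let $Z$ be the $n\times n$ matrix with ones on the superdiagonal and zeros elsewhere. Starting from $X=0$, do the following for each occupied cell, from left to right:
\begin{enumerate}
\item $X\leftarrow Z^kX$.
\item For $i=0,\ldots,d$: \ $X\leftarrow\big((I_{n-k}\oplus T)X+\gamma_{\kappa+i}e_ne_n^T\big)R_{\kappa+i}$.
\item $X\leftarrow\big(I_{n-k}\oplus\diag(\ell(\xi_a)^d/w(\xi_a))\,N\big)X$.
\item Multiply $X$ on the right by the stored product for the run of unoccupied cells that follows, if there is one.
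\end{enumerate}

\begin{proposition}\label{correct}
The final value of $X$ is $A$. If $\mu$ cells are occupied, these steps form a program of length $O(\mu n(n+d))$.
\end{proposition}

\begin{proof}
Put $S_\kappa=R_\kappa\cdots R_M$ and $S_{M+1}=I$. We claim that, on reaching the cell above, $XS_\kappa$ consists of zero rows followed by the rows of $A$ for all earlier nodes. This is true at the first occupied cell.

Step 1 moves these rows up by $k$ places and makes the last $k$ rows zero. By Lemma \ref{rows}, pass $i$ of step 2 replaces $Y=XS_{\kappa+i}$ by
$$
XS_{\kappa+i+1}=(I_{n-k}\oplus T)Y+e_nc_i ,
$$
where $c_i$ is row $\kappa+i$ of $C$. After step 2, the first $n-k$ rows are unchanged and the last $k$ are $\sum_iT^{d-i}e_kc_i$. By \eqref{power} and \eqref{coef}, step 3 turns the latter into $f(\xi_1),\ldots,f(\xi_k)$. Step 4 advances to the next occupied cell, or to $S_{M+1}$. This proves the claim and the first statement.

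By section \ref{sec_bd}, the four steps take $O(kn)$, $O((d+1)n)$, $O(k^2)$ and $O(n^2)$ instructions, respectively.
\end{proof}

\section{Numerical accuracy}\label{sec_acc}

We use the standard model, in which each arithmetic operation has relative error at most $\varepsilon\le1/10$ and no underflow or overflow occurs. We say that $\hat a$ approximates $a\ge0$ {\em with error} $\eta$ if both vanish or $|\log(\hat a/a)|\le\eta$. For small $\eta$ this is the relative error to first order. All implied constants are absolute.

The updates in the next proof are those of \cite{koev05,koev07}; a version for singular matrices is in \cite{koev19}. To get a componentwise bound in every rank, we combine them with the familiar tropical device of computing with leading terms.

\begin{proposition}\label{prog}
Consider a program of length $\Lambda\ge1$ whose parameters are known with errors adding up to at most $\sigma$. An SBD of its result can be computed in $O(n\Lambda+n^2)$ operations, each entry with error $O(n\sigma+n^2\Lambda\varepsilon)$. The entries of its bidiagonal factors lie in $[0,1]$, and their $(n,n)$ entries equal $1$.
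\end{proposition}

\begin{proof}
{\em Step 1: positive parameters.} Let $\delta>0$. Write the initial matrix in the form \eqref{BD} with unit bidiagonal factors equal to $I$, and replace all zero parameters by $\delta$. In the program, replace each $H_i(0)$ by $H_i(\delta)$ and omit the other instructions with parameter zero. Now $X$ is TP throughout. The result $X(\delta)$ is a polynomial in $\delta$, and $X(0)$ is the result of the original program.

We maintain \eqref{BD} as a word in elementary matrices. Adding $\gamma e_ne_n^T$ adds $\gamma$ to $D_{nn}$. For the other instructions we use the identities (see \cite{BFZ,koev05})
\begin{align*}
E_i(a)E_i(b)&=E_i(a+b),\qquad H_i(a)H_i(b)=H_i(ab),\\
E_i(a)E_j(b)E_i(c)&=E_j\big(\tfrac{bc}{a+c}\big)E_i(a+c)E_j\big(\tfrac{ab}{a+c}\big),\qquad|i-j|=1,\\
F_i(a)E_i(b)&=E_i(b/q)H_i(q)H_{i+1}(1/q)F_i(a/q),\qquad q=1+ab,
\end{align*}
and their transposes. Moving $H_i$ or $H_{i+1}$ past $E_i$ or $F_i$ rescales the parameter of the latter. All other pairs with different indices commute, except $E_i,E_{i\pm1}$ and $F_i,F_{i\pm1}$.

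Each index occurs $O(n)$ times in \eqref{BD}. A new factor $H_i$ therefore reaches $D$ after $O(n)$ rewritings. A factor $E_i$ arriving from the right crosses the upper factors and $D$ in $O(n)$ rewritings, carrying the new diagonal factors with it. From either side, it is absorbed into the lower factors by fewer than $n$ uses of the second line and one of the first. The case of $F_i$ is symmetric. Thus an instruction takes $O(n)$ rewritings, each of $O(1)$ operations and without subtraction.

By the Cauchy--Binet formula, a minor of a word is an affine function of any one parameter, with nonnegative coefficients. An error $\eta$ in one parameter thus causes an error at most $\eta$ in every minor. A rounded rewriting is an exact one followed by errors $O(\varepsilon)$ in $O(1)$ parameters. Later instructions do not amplify these errors, since each minor of the new matrix is a nonnegative combination of minors of the old one, including the empty minor $1$. Hence all minors of the final matrix have error
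$$
\eta_1=O(\sigma+n\Lambda\varepsilon),
$$
and the parameters of its ordinary decomposition have error at most $4\eta_1$.

{\em Step 2: normalization.} Put $\Delta_0=I$ and write $\Delta_{k-1}L^{(k)}=L_k\Delta_k$, where $\Delta_k$ is the diagonal matrix of column sums of the left side. Treat the upper factors in the same way with row sums, and absorb the two last diagonal matrices into $D$. This takes $O(n^2)$ operations and gives a decomposition \eqref{SBD} of $X(\delta)$. Each passage from $\Delta_{k-1}$ to $\Delta_k$ increases the error by $O(\eta_1)$, so all entries have error $O(n\eta_1)$.

The $L_k$ have unit column sums and the $U_k$ have unit row sums. Their entries thus lie in $[0,1]$, their $(n,n)$ entries are $1$, and the trace of $D$ is the sum of the entries of $X(\delta)$. In exact arithmetic, all entries are therefore rational functions of $\delta$ that stay bounded as $\delta\to0$. Their limits form an SBD of $X(0)$.

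{\em Step 3: the limit.} Every quantity in Steps 1 and 2 is asymptotic to $c\delta^\nu$, with $c>0$ and $\nu$ an integer. We never choose a value of $\delta$, but store the pair $(c,\nu)$. Products and quotients of pairs are formed in the obvious way. In a sum we keep the term with smaller $\nu$, or add the coefficients if the exponents agree. A final entry has $\nu\ge0$. We output $c$ if $\nu=0$ and zero otherwise.

The exponents are exact, and only the coefficients are rounded. To bound their errors, run Steps 1 and 2 for real $\delta>0$, multiplying the result of each operation by the rounding factor that occurred in the corresponding operation on pairs. This run obeys the standard model, so the bound $O(n\eta_1)$ holds for every $\delta$. Its leading coefficients are exactly the computed ones. Letting $\delta\to0$ proves the same bound for them.
\end{proof}

\begin{theorem}\label{accurate}
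Let $f=(f_1,\ldots,f_n)$ be any TN piecewise rational system of degree at most $d$, with an admissible partition into $m$ cells. There is a table of floating point numbers, depending only on $f$, the partition and the floating point format, with the following property.

Let $x_1\le\cdots\le x_n$ be floating point nodes in $\Omega$, occupying $\mu\le n$ cells. An SBD of $A=[f_j(x_i)]$ can be computed in $O(\mu n^2(n+d))$ operations, after $O(n\log(m+1))$ operations to locate the nodes. In the standard model, its zero entries are exact and all other entries have error
$$
O\big(\mu n^3(n+d)\,\varepsilon\big).
$$
\end{theorem}

\begin{proof}
Round the table of section \ref{sec_method}. For each constant $t$ that will be subtracted from a node, store a nearest floating point number $t'$ and the rounded value of $t-t'$. Every floating point number $x$ satisfies $|t-t'|\le|x-t|$, and hence $|x-t'|\le2|x-t|$. It follows that $(x-t')-(t-t')$ evaluates $x-t$ with relative error at most $5\varepsilon$. In particular, the nodes are located exactly by binary search.

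This gives $\ell(\xi_a)$, $\rho(\xi_a)$ and $y_a$ with error $O(\varepsilon)$. The differences needed for $N$ are computed from
$$
y_a-y_b=\frac{\lambda\,(\xi_b-\xi_a)}{\ell(\xi_a)\ell(\xi_b)},
$$
where $\lambda$ is the length of the cell if it is a bounded open interval, and $\lambda=1$ otherwise. They too have error $O(\varepsilon)$. The denominator $w(x)$ is a positive constant times at most $d$ factors $|x-t|$ or $(x-t)^2+s^2$. So the $n$ numbers $\ell(\xi_a)^d/w(\xi_a)$ have error $O((d+1)\varepsilon)$. All other parameters are $0$, $1$ or entries of the table.

By Proposition \ref{correct}, we may apply Proposition \ref{prog} with $\Lambda=O(\mu n(n+d))$ and $\sigma=O(\mu n(n+d)\varepsilon)$.
\end{proof}

\begin{corollary}
Let $\eta$ be the error bound of Theorem \ref{accurate}, and let $\hat A$ be the exact product of the computed factors. Every minor, eigenvalue and singular value of $\hat A$ approximates that of $A$ with error $O(n^2\eta)$. In particular, the rank and the number of zero eigenvalues are exact.
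\end{corollary}

\begin{proof}
An SBD is a word of $O(n^2)$ elementary matrices, which gives the claim for minors. The product of the $k$ largest eigenvalues of a TN matrix is the spectral radius of its $k$th compound. The product of its $k$ largest singular values is the norm of that compound. Both are homogeneous and monotone in the entries of a nonnegative matrix. Taking quotients for consecutive $k$ completes the proof.
\end{proof}

The computed SBD has the unit $(n,n)$ entries required by the accurate eigenvalue algorithm of \cite{koev19}. It is also a valid input for the singular value algorithm of \cite{HX}.

\section{Examples}\label{sec_ex}

For the system in the Introduction, $W=3x^2+\eta$. Its zeros are $\pm i\sqrt{\eta/3}$, and our construction gives the single knot $0$ for every $0\le\eta\le1$. Up to row scaling and repeated rows, $C$ is the matrix \eqref{ex}. The error bound of Theorem \ref{accurate} stays the same as $\eta\to0$ and the zeros reach the interval.

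If the system spans all polynomials of degree at most $d$ on a cell, then $W$ is constant and no new knot is needed. This recovers the classical result for TN polynomial bases. It also shows that B-spline and NURBS bases with positive weights are covered on their own knots. For them the error bound is independent of the weights, the knot spacing and the number of knots.

If a TN polynomial system on $\Omega\ne\mathbb R$ has a Wronskian with only real zeros, then the interior zeros are both necessary and sufficient as knots. Whenever the number of cells is bounded and $d=O(n)$, the cost in Theorem \ref{accurate} is $O(n^3)$, the same order as the eigenvalue computation that follows it. For the particular families in \cite{source}, the explicit $O(n^2)$ formulas remain cheaper.

The table must be prepared from the exact system, since rounding the coefficients of $f$ can destroy total nonnegativity. We have not analyzed the bit complexity of this step, and we report no floating point experiments. The decomposition exists for all ordered nodes, but we do not claim that its factors depend continuously on them.

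\end{document}
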